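# Dimension-Free Inversion of Injective Local Black-box Corruptions for Priors with Near-Lipschitz Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a generative model from corrupted data look for a prior whose simulated observations match the real ones. Their usual justification is that the channel is injective on distributions. Injectivity only concerns exact matches, and says nothing about how a small mismatch is amplified in high dimension. We prove that, for local channels and regular priors, the amplification is controlled independently of the dimension.

The channel may be any finite-range, translation-invariant simulator that is Lipschitz in mean and injective on the infinite lattice. The priors must have bounded fourth moments per coordinate and flow-matching velocities sufficiently close in mean square to Lipschitz fields. They need not be local or stationary. For each target accuracy there is a single tolerance, valid at all large image sizes, such that two such priors whose observation laws agree to that tolerance per pixel agree to the target accuracy per pixel.

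This yields a dimension-free guarantee for regular approximate fixed points of self-consistent stochastic interpolants, and a dimension-free sample bound for finite families of regular models. Neither injectivity at every finite size nor Lipschitz generators would suffice. The tolerance we obtain is not explicit.

## 1 Introduction

In many experiments the signal $x\sim\pi$ is never recorded. One has observations $y=\mathcal F(x)$, with law $\mu=\mathcal K\pi$, and a program that simulates $\mathcal F$. Modi, Han, Vanden-Eijnden and Bruna [MHVB] showed how to train a generative model from these two ingredients. Their self-consistent stochastic interpolant (SCSI) adjusts a transport map until the restored law $\hat\pi$ satisfies $\mathcal K\hat\pi=\mu$. If $\mathcal K$ is injective, then $\hat\pi=\pi$.

Training only achieves $\mathcal K\hat\pi\approx\mu$, with some error per pixel. To conclude anything about $\hat\pi$, one needs a stability estimate for the inverse problem. In [MHVB] this role is played by a condition number, which is shown to be finite for compact misspecified models and is quantified for Gaussian priors under Gaussian noise. The linear convergence result for DiffEM [HCDTD] assumes an inequality of the same kind. Compactness at a fixed dimension leaves open that the required accuracy deteriorates arbitrarily fast with the number of pixels.

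We show that injectivity itself gives an estimate uniform in dimension, provided that the channel is local and Lipschitz in mean, and that injectivity holds on the infinite lattice. No likelihood, linearity or noise model is needed. The main assumption on the two priors being compared is that a Lipschitz network could fit them accurately by flow matching *from clean data*.

This does not follow from recovering the laws of small patches. Let $H$ be a symmetric Hadamard matrix, scaled to be orthogonal. The priors $\mathcal N(0,I\pm H/2)$ satisfy our assumptions. Their marginals on any bounded number of pixels merge as the dimension grows, yet their Wasserstein distance per pixel is constant. One has to recover many weak correlations at once. We do so through cumulant tensors, in three steps.

1. Under a Poincaré inequality, cumulant tensors are Hölder continuous in Wasserstein distance, with dimension-free constants.
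2. Agreement of cumulants passes backwards through every channel in our class.
3. Cumulants determine regular priors, uniformly in dimension.

**Additional related works.** Exact identifiability underlies AmbientGAN [BPD], SFBD-OMNI [LYL] and consistent diffusion models for Gaussian noise [DDD]. Kruse, Baldassari and Dokmanić [KBD] prove uniqueness for the consistency equation under Gaussian, Gamma and several count noise models. Even scalar Gaussian deconvolution has only logarithmic rates [CH]. For Gaussian noise and a log-concave reference measure, Klartag and Putterman [KP] proved a dimension-free log-convexity property of conditional expectations; see also [KO]. We know of no published stability theorem, uniform in dimension, for a general class of injective simulators.

Our third step adapts the computation of [KP], using stochastic localization [E] and the backward uniqueness method of Agmon and Nirenberg [AN]. The first step uses the Wasserstein continuity of entropy [PW] and the I-MMSE formula [GSV]. Its device of regressing a difference on a sum is in the tradition of [KLR]. Bounding polynomials by iterating the Poincaré inequality appears in [KS, LL].

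## 2 Preliminaries

### 2.1 Stochastic Interpolants

**Notation.** Signals have $d$ coordinates. We write $|\cdot|$ for the Euclidean or Frobenius norm. For possibly random vectors or tensors, put
$$\langle V,V'\rangle=\tfrac1d\,\mathbb E[V\cdot V'],\qquad \|V\|^2=\langle V,V\rangle,\qquad \mathsf W=W_2/\sqrt d .$$
The letters $Z,Z'$ denote standard Gaussian vectors independent of everything else.

The linear interpolant between square-integrable $x_0,x_1$ is $I_t=(1-t)x_0+tx_1$. Its velocity is $b_t(x)=\mathbb E[x_1-x_0\mid I_t=x]$. For a trial field $\hat b$, the excess of the least-squares loss over its minimum, per coordinate, is
$$\mathcal E(\hat b;I)=\int_0^1\|\hat b_t(I_t)-b_t(I_t)\|^2\,dt .$$
Call a measurable field *$L$-admissible* if, for $0\le t<1$,
$$(\hat b_t(x)-\hat b_t(x'))\cdot(x-x')\le L|x-x'|^2,\qquad \operatorname{Lip}(\hat b_t)\le \frac L{1-t}.$$
Every $L$-Lipschitz field is $L$-admissible.

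**Definition (Regular prior).** The law of $X\in\mathbb R^d$ is *$(L,\delta)$-regular* if $\frac1d\sum_i\mathbb EX_i^4\le L^4$ and some $L$-admissible field has excess loss at most $\delta^2$ for the interpolant $(1-t)Z+tX$.

Only the approximating field is required to be Lipschitz. As an example, if $X$ is $a$-strongly log-concave, the Brascamp–Lieb inequality gives
$$-\frac{I}{1-t}\preceq\nabla b_t\preceq\frac{t-a(1-t)}{t^2+a(1-t)^2}\,I .$$
Such laws, with bounded coordinate means, are therefore $(L,0)$-regular with $L$ independent of $d$.

We use the following standard estimate; compare [AV].

**Lemma 1.** *Let $\hat b$ be $L$-admissible with $\mathcal E(\hat b;I)\le\delta^2$. For $t<1$, its flow from time $0$ to time $t$ is $e^L$-Lipschitz and sends the law of $I_0$ to within $\mathsf W$-distance $e^L\delta$ of the law of $I_t$. If $\hat b$ is $L$-Lipschitz, this also holds at $t=1$.*

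*Proof.* The superposition principle [AGS, Theorem 8.2.1] gives a random curve $\Gamma$ with $\dot\Gamma_t=b_t(\Gamma_t)$ and the same marginals as $I$. Let $\hat\Gamma$ follow $\hat b$ from $\Gamma_0$. Then
$$\tfrac d{dt}|\Gamma_t-\hat\Gamma_t|\le L|\Gamma_t-\hat\Gamma_t|+|b_t-\hat b_t|(\Gamma_t).$$
Grönwall's lemma gives the distance bound. Applied to two trajectories of $\hat b$, it gives the Lipschitz bound. ∎

### 2.2 Problem Setup

Pixels take values in a closed interval $\mathcal A$, possibly all of $\mathbb R$. They are indexed by the torus $\mathbb T_n=(\mathbb Z/n\mathbb Z)^D$, so $d=n^D$. A prior is a law on $\mathcal A^{\mathbb T_n}$.

**Assumption 1 (Local simulator).** There are a finite window $B\subset\mathbb Z^D$, i.i.d. seeds $(\xi_i)$ and a measurable $\mathbb R^p$-valued rule $F$ such that
$$\mathcal F(x)_i=F(x_{i+B},\xi_{i+B}).$$
Moreover, for some $\Lambda<\infty$ and all $u,u'\in\mathcal A^B$,
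$$\mathbb E\min\{1,|F(u,\xi_B)-F(u',\xi_B)|\}\le\Lambda|u-u'| .$$

The rule may be discontinuous for a fixed seed, and nearby outputs may share seeds. We compare observation laws in the weak metric
$$\bar d(\mu,\mu')=\inf_{\text{couplings}}\ \frac1d\sum_i\mathbb E\min\{1,|y_i-y_i'|\}.$$
It is bounded both by total variation and by $\mathsf W$. Using common seeds shows that
$$\bar d(\mathcal K\pi,\mathcal K\rho)\le\Lambda|B|^{1/2}\,\mathsf W(\pi,\rho).\tag{1}$$

**Injectivity on the lattice.** The same rule acts on infinite configurations. Let
$$\omega(x)=1+\sum_{i\in\mathbb Z^D}\frac{|x_i|}{(1+|i|)^{D+1}},\qquad \Omega=\{x\in\mathcal A^{\mathbb Z^D}:\omega(x)<\infty\}.$$

**Assumption 2 (Injectivity).** Distinct probability measures on $\Omega$ have distinct observation laws.

**Example (Pixelwise channels).** Apply an injective scalar channel independently at each pixel. The result is injective, as one sees by inverting one coordinate at a time in each finite marginal. Both assumptions thus hold for:

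- additive noise with nonvanishing characteristic function;
- masking with probability below one, with the mask observed;
- Poisson counts with an injective Lipschitz intensity.

**Example (Blur and nonlinear sensing).** Convolution with a finitely supported kernel whose Fourier transform has no zeros is injective on $\Omega$, because its inverse kernel decays exponentially. Following it by an injective Lipschitz nonlinearity and one of the channels above preserves both assumptions.

## 3 Stability of Self-Consistency

Our main result is a converse to (1) on regular priors.

> **Theorem 2 (Dimension-free stability).** Let the simulator satisfy Assumptions 1 and 2. For all $L\ge1$ and $\eta>0$ there is $\delta>0$, depending only on the simulator, $L$ and $\eta$, with the following property. For every $n\ge1/\delta$ and all $(L,\delta)$-regular priors $\pi,\rho$ on $\mathcal A^{\mathbb T_n}$,
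> $$\bar d(\mathcal K\pi,\mathcal K\rho)\le\delta\quad\Longrightarrow\quad\mathsf W(\pi,\rho)\le\eta .$$

The two observation laws may be mutually singular. They may disagree completely on a fixed fraction of the pixels.

We first apply the theorem to the ODE form of SCSI, with $\mathcal A=\mathbb R$ and $p=1$. Given a field $\hat b$, let $\hat\pi$ be the law obtained by flowing $\mu=\mathcal K\pi$ backwards along it. The method then trains on
$$\hat I_t=(1-t)x+t\mathcal F(x),\qquad x\sim\hat\pi,$$
which we assume square-integrable. Fixed points are the fields with $\mathcal E(\hat b;\hat I)=0$.

> **Corollary 3 (Approximate fixed points).** Under Assumptions 1 and 2, for all $L\ge1$ and $\eta>0$ there is $\delta>0$ such that the following holds for every $n\ge1/\delta$. If $\hat b$ is $L$-Lipschitz, $\mathcal E(\hat b;\hat I)\le\delta^2$, and $\pi,\hat\pi$ are $(L,\delta)$-regular, then $\mathsf W(\hat\pi,\pi)\le\eta$.

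*Proof.* The forward flow of $\hat b$ takes $\hat\pi$ to $\mu$. Lemma 1 gives $\bar d(\mathcal K\hat\pi,\mu)\le e^L\delta$. Apply Theorem 2, with its tolerance divided by $e^L$. ∎

**Remark (Which errors enter).** Regularity of $\hat\pi$ is, apart from the moment bound, the requirement that a Lipschitz flow model fit the restored data. Both error conditions on the learned model are thus excess losses under its own training distributions. The KL analysis of [MHVB] instead uses errors along the unknown true interpolant, and requires positive diffusion. Corollary 3 does not assert that the iteration reaches a small loss.

> **Corollary 4 (Number of observations).** Under Assumptions 1 and 2, for all $L\ge1$ and $\eta>0$ there are $\delta,C>0$ such that the following holds for every $n\ge1/\delta$. Let $\mathcal Q$ be a finite family of $(L,\delta)$-regular priors, and let $\pi$ be any prior within $\mathsf W$-distance $\delta$ of $\mathcal Q$. From $N\ge C\log(2|\mathcal Q|/\beta)$ independent observations one can select $\hat\rho\in\mathcal Q$ such that $\mathsf W(\hat\rho,\pi)\le\eta$ with probability at least $1-\beta$.

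*Proof.* Let $\delta_0$ be the tolerance of Theorem 2 for accuracy $\eta/2$. By (1), we may take $\delta\le\min\{\delta_0,\eta/2\}$ so small that the nearest member $\rho_*$ satisfies $\bar d(\mathcal K\rho_*,\mu)\le\delta_0/4$.

For each pair in $\mathcal Q$, Kantorovich duality gives a $[0,1]$-valued test function attaining the $\bar d$-distance between their observation laws. Let $\hat\rho$ minimize the largest discrepancy from the empirical means of these tests. By Hoeffding's inequality, with probability at least $1-\beta$ all empirical means are accurate to $\delta_0/4$. Then $\rho_*$, and hence $\hat\rho$, has discrepancy at most $\delta_0/2$. So $\bar d(\mathcal K\hat\rho,\mathcal K\rho_*)\le\delta_0$, and Theorem 2 applies. ∎

This is the usual minimum-distance selection rule. We make no claim about its running time.

## 4 Theoretical Analysis

We state the three steps and deduce Theorem 2. Their proofs are in Appendix A.

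A random vector $V$ has *Poincaré constant at most $P$* if $\operatorname{Var}f(V)\le P\,\mathbb E|\nabla f(V)|^2$ for smooth $f$. We write $\kappa(V_1,\dots,V_k)$ for the tensor whose $(i_1,\dots,i_k)$ entry is the joint cumulant of $(V_1)_{i_1},\dots,(V_k)_{i_k}$, and $\kappa_k(V)=\kappa(V,\dots,V)$.

### 4.1 Continuity of Cumulants in Wasserstein Metric

> **Proposition 5.** Let $U,U'\in\mathbb R^q$ have Poincaré constants at most $P$. Suppose that their laws are within $W_2$-distance $\delta\sqrt q$, where $0<\delta\le1$. Then, for every $k\ge1$,
> $$|\kappa_k(U)-\kappa_k(U')|\le C_{k,P}\,\delta^{1/5}\sqrt q .$$

The natural proof would replace $U$ by $U'$ one argument at a time. That needs a Poincaré inequality for the coupling, which we do not have. Instead we take $U,U'$ independent and try to predict $U-U'$ from a noisy version of $U+U'$. Symmetry forbids this when the laws agree, and an entropy argument extends the obstruction to nearby laws. Any difference of cumulants would supply a polynomial predictor.

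### 4.2 Passing Cumulants Through the Channel

Let $\mathcal V$ be the algebra of bounded Lipschitz functions on $\Omega$ that depend on finitely many pixels. Extend signals on the torus periodically, and let $\tau_i$ denote translation. For $\phi\in\mathcal V$, write $\phi[X]=(\phi(\tau_iX))_{i\in\mathbb T_n}$. In statements about sequences we omit the sequence index.

> **Proposition 6.** Let Assumptions 1 and 2 hold. Consider a sequence of pairs $X,X'\in\mathcal A^{\mathbb T_n}$, with $n\to\infty$, whose Poincaré constants and norms $\|X\|,\|X'\|$ stay bounded. Suppose that the $\bar d$-distance between their observation laws tends to zero. Then, for all $k$ and all $\phi_1,\dots,\phi_k\in\mathcal V$,
> $$\big\|\kappa(\phi_1[X],\dots,\phi_k[X])-\kappa(\phi_1[X'],\dots,\phi_k[X'])\big\|\to0 .\tag{2}$$

Injectivity supplies nearly unbiased estimators of local features, with no control on their size. The proof tolerates this by approximating the $k$ arguments in turn, each after the others have been fixed.

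### 4.3 From Cumulants Back to the Prior

> **Proposition 7.** Consider a sequence of pairs of $(L,\delta)$-regular laws $\pi,\rho$, in arbitrary dimensions, with $L$ fixed and $\delta\to0$. Let $\bar X,\bar X'$ have bounded Poincaré constants, and let the $\mathsf W$-distances from their laws to $\pi,\rho$ respectively tend to zero. If $\|\kappa_k(\bar X)-\kappa_k(\bar X')\|\to0$ for every $k$, then $\mathsf W(\pi,\rho)\to0$.

Here Gaussian noise is only a tool of the proof. Agreement of cumulants makes the two denoisers agree to infinite order at zero signal-to-noise ratio. Unique continuation then makes them agree at every ratio.

*Proof of Theorem 2.* Suppose the theorem fails. Then there is a sequence with $\delta\to0$, $n\to\infty$ and $(L,\delta)$-regular priors such that $\bar d(\mathcal K\pi,\mathcal K\rho)\to0$ and $\mathsf W(\pi,\rho)>\eta$.

Flow a standard Gaussian to time $1-\delta$ along the admissible field of $\pi$, and project each coordinate onto $\mathcal A$. Call the result $\bar X$, and define $\bar X'$ from $\rho$ in the same way. By Lemma 1, both have Poincaré constant at most $e^{2L}$, and their laws are within $O(\delta)$ of $\pi$ and $\rho$. By (1), Proposition 6 applies to them.

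Let $\chi_M$ clip a coordinate to $[-M,M]$. Proposition 6 gives
$$\|\kappa_k(\chi_M\bar X)-\kappa_k(\chi_M\bar X')\|\to0 .$$
By multilinearity and Lemma 10 below,
$$\|\kappa_k(\bar X)-\kappa_k(\chi_M\bar X)\|\le C_{k,L}\|\bar X-\chi_M\bar X\| .$$
The fourth-moment bound on $\pi$ gives $\limsup\|\bar X-\chi_M\bar X\|\le L^2/M$. The same holds for $\bar X'$. Letting $M\to\infty$ verifies the hypothesis of Proposition 7. Hence $\mathsf W(\pi,\rho)\to0$, a contradiction. ∎

## 5 Case Study: Gaussian Noise

Two natural weakenings of the hypotheses fail already for Gaussian noise, with $D=1$ and $\mathcal A=\mathbb R$. First, it is not enough that the channel be injective at each image size.

> **Proposition 8.** There is a simulator satisfying Assumption 1 and injective on every torus with $n\ge3$, together with $(2,0)$-regular priors, such that $\bar d(\mathcal K\pi,\mathcal K\rho)\le2/n$ and $\mathsf W(\pi,\rho)\to1/\sqrt2$.

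*Proof.* Take $\mathcal F(x)_i=x_{i-1}-2\cos(1)\,x_i+x_{i+1}+\xi_i$ with standard Gaussian seeds. The convolution is invertible on each torus, because $e^{\mathrm i}$ is not a root of unity. Let $\pi=\mathcal N(0,I)$ and $\rho=\mathcal N(a,I)$, where $a_i=\cos i$ for $0\le i<n$. Their velocities are $1$-Lipschitz and their coordinate fourth moments are at most $10$. The convolution of $a$ vanishes except at two sites, while $\mathsf W(\pi,\rho)=\|a\|\to1/\sqrt2$. ∎

Second, it is not enough that the priors have Lipschitz generators. It matters that the Lipschitz field approximates the velocity of the prior's own interpolant.

> **Proposition 9.** Let $\mathcal F(x)=x+Z$. For infinitely many $d$ there are laws $\pi,\rho$ on $[-1,1]^d$, both $1$-Lipschitz images of a standard Gaussian, with $\mathsf W(\pi,\rho)\ge10^{-6}$ and $\operatorname{TV}(\mathcal K\pi,\mathcal K\rho)\le18/d$.

The proof is in Appendix A.5. Thus a Lipschitz bound on the generator, as one might impose in an adversarial model, cannot by itself support a dimension-free guarantee.

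## 6 Conclusion

For finite-range, translation-invariant simulators that are Lipschitz in mean, injectivity on the lattice makes inversion stable on regular priors, uniformly over large image sizes. For such priors, accurate self-consistency therefore implies accurate recovery at a tolerance that does not shrink with the number of pixels.

The argument gives no explicit dependence of $\delta$ on $\eta$. It does not treat channels with image-wide latent variables, such as a random viewing angle. Rates for particular simulators, and extensions beyond finite range, remain open.

## A Proofs

Constants $C$ never depend on the dimension or on the position in a sequence. The notation $o(1)$ refers to the sequence, with all other parameters fixed.

### A.1 Polynomial Estimates

Poincaré inequalities give exponential moments and pass to independent products. Under a Lipschitz map, the constant is multiplied by at most the squared Lipschitz constant.

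Define the Appell tensors of $V$ by
$$\frac{e^{\theta\cdot v}}{\mathbb Ee^{\theta\cdot V}}=\sum_{k\ge0}\frac{\theta^{\otimes k}\cdot\mathsf A_k(v)}{k!}.$$

**Lemma 10.** *Let $V$ have Poincaré constant at most $P$.*

*(a) If $R$ is any square-integrable random vector and $V_1,\dots,V_k$ are subvectors of $V$, then*
$$|\kappa(R,V_1,\dots,V_k)|\le k!\,P^{k/2}\big(\mathbb E\big|\mathbb E[R\mid V]\big|^2\big)^{1/2}.$$

*(b) If $\Psi$ is smooth with bounded derivatives and $\Psi^{<k}=\sum_{j<k}\mathbb E[\nabla^j\Psi(V)]\cdot\mathsf A_j/j!$, then*
$$\mathbb E|\Psi(V)-\Psi^{<k}(V)|^2\le P^k\,\mathbb E|\nabla^k\Psi(V)|^2 .$$

*Proof.* Let $k\ge1$, and let $\Theta$ be a symmetric tensor with slices $\Theta_i$. The generating function gives
$$\mathbb E\mathsf A_k(V)=0,\qquad \partial_i(\Theta\cdot\mathsf A_k)=k\,\Theta_i\cdot\mathsf A_{k-1},\qquad \mathbb E[R\otimes\mathsf A_k(V)]=\kappa(R,V,\dots,V).$$
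By the Poincaré inequality and induction, $\mathbb E(\Theta\cdot\mathsf A_k(V))^2\le(k!)^2P^k|\Theta|^2$. Apply Cauchy–Schwarz to each coordinate of $\mathbb E[R\mid V]$, optimize over $\Theta$, and sum. This bounds $\kappa(R,V,\dots,V)$, of which the tensor in (a) is a block.

For (b), all derivatives of $\Psi-\Psi^{<k}$ of orders $0,\dots,k-1$ have mean zero. Apply the Poincaré inequality $k$ times. ∎

We also use Bessel's inequality for Hermite polynomials: for bounded measurable $g$,
$$|\nabla_y^j\,\mathbb Eg(y+Z)|^2\le j!\;\mathbb E g(y+Z)^2 .\tag{3}$$

### A.2 Proof of Proposition 5

In this proof $\|\cdot\|$ is normalized by $q$. We use two published facts.

- If $V,V'\in\mathbb R^q$ satisfy $\mathbb E|V|^2,\mathbb E|V'|^2\le Mq$, then their smoothed differential entropies satisfy $|h(V+Z)-h(V'+Z)|\le C_M\sqrt q\,W_2(V,V')$ [PW].
- If $R$ is square-integrable and $O$ is side information, then
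$$I(R;\epsilon R+Z'\mid O)=\frac12\int_0^{\epsilon^2}\mathbb E\big|R-\mathbb E[R\mid O,\sqrt uR+Z']\big|^2du,$$
and the integrand is nonincreasing [GSV].

The case $k=1$ is immediate. For $k\ge2$ we may center both vectors. Take $U'$ independent of $U$. Let $\tilde U$ be a copy of $U$, optimally coupled to $U'$, with $(U',\tilde U)$ independent of $U$. Set
$$S=U+U',\quad R=U-U',\qquad S_0=U+\tilde U,\quad R_0=U-\tilde U .$$
Fix $s,\epsilon\in(0,1]$ and an integer $M$.

**The symmetric pair.** The pair $(S_0,R_0)$ has Poincaré constant at most $2P$ and the same law as $(S_0,-R_0)$. Let $g(y,y')$ be bounded and odd in $y'$, with $\mathbb Eg(sS_0+Z,\epsilon R_0+Z')^2\le1$. Put
$$\Psi(a,b)=\mathbb Eg(sa+Z,\epsilon b+Z'),\qquad e_j=\mathbb E|\nabla_a^j\Psi(S_0,R_0)|^2 .$$
Each $\nabla_a^j\Psi$ is odd in $b$, so it has mean zero. The Poincaré inequality and (3) give
$$e_j\le2P\big(e_{j+1}+(j+1)!\,\epsilon^2\big),\qquad e_M\le M!\,s^{2M}.$$
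Hence $e_0\le C(\epsilon^2+s^{2M})$. For each coordinate $i$, therefore,
$$\mathbb E[(R_0)_i\,g]=\mathbb E[(R_0)_i\,\Psi]\le C(\epsilon+s^M).$$
The conditional mean of $R_0$ given the two observations is itself odd in $y'$. Taking the supremum over $g$ yields
$$\|\mathbb E[R_0\mid sS_0+Z,\epsilon R_0+Z']\|\le C(\epsilon+s^M).\tag{4}$$

**Comparison by entropy.** Let
$$J=\tfrac1qI(R;\epsilon R+Z'\mid sS+Z)=\tfrac1q\big[h(sS+Z,\epsilon R+Z')-h(sS+Z)-h(Z')\big],$$
and define $J_0$ likewise from $(S_0,R_0)$. The first fact gives $|J-J_0|\le C\delta$. The second fact and (4) give
$$\frac{2J}{\epsilon^2}\le\|R\|^2-\|\mathbb E[R\mid sS+Z]\|^2,\qquad \frac{2J_0}{\epsilon^2}\ge\|R_0\|^2-C(\epsilon+s^M)^2 .$$
Since $\big|\|R\|^2-\|R_0\|^2\big|\le C\delta$, we obtain
$$\|\mathbb E[R\mid sS+Z]\|\le C\big(\epsilon+s^M+\sqrt\delta/\epsilon\big).\tag{5}$$

**Extracting the cumulant.** The vector $V=sS+Z$ has bounded Poincaré constant. By independence and multilinearity, with $k-1$ copies of $V$,
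$$\kappa(R,V,\dots,V)=s^{k-1}\big(\kappa_k(U)-\kappa_k(U')\big).$$
Apply Lemma 10(a) and (5) with $\epsilon=\delta^{1/4}$, $s=\delta^{1/(20k)}$ and $M=5k$. The resulting bound is $C\delta^{1/4-1/20}=C\delta^{1/5}$. ∎

### A.3 Proof of Proposition 6

An *output feature* is a bounded Lipschitz function $g$ of finitely many outputs. Let $\mathcal V_0$ be the linear space of the functions $x\mapsto\mathbb Eg(\mathcal F(x))$. Assumption 1 gives $\mathcal V_0\subset\mathcal V$.

**Lemma 11.** *The space $\mathcal V_0$ is dense in $\mathcal V$ for the norm $\|\phi\|_\omega=\sup_\Omega|\phi|/\omega$.*

*Proof.* Let $\lambda$ be a continuous linear functional vanishing on $\mathcal V_0$. Since $\mathcal V$ is a normed vector lattice, $\lambda=\lambda^+-\lambda^-$ with $\lambda^\pm$ positive and continuous.

The sets $\{\omega\le M\}$ are compact in the product topology. If $\phi_j\downarrow0$ pointwise, Dini's theorem on these sets gives $\|\phi_j\|_\omega\to0$. By the Daniell–Stone theorem, $\lambda^\pm$ are therefore finite measures on $\Omega$.

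They agree on $\mathcal V_0$, so they have the same mass and the same image under the channel. Assumption 2 gives $\lambda=0$. The Hahn–Banach theorem concludes the proof. ∎

**Lemma 12.** *Fix output features $g_1,\dots,g_k$, and let $G(x,\xi)=(g_a(\tau_i\mathcal F(x)))_{a,i}$. If $X$ has Poincaré constant at most $P$, then $U=G(X,\xi)+Z$ has Poincaré constant bounded independently of $n$.*

*Proof.* Let $f$ be smooth and bounded, with bounded derivatives, and put $\bar f(a)=\mathbb Ef(a+Z)$. Suppose that $a,b,c$ have bounded entries and agree outside a set $S$ of bounded size. Then
$$\bar f(a)-\bar f(b)=\mathbb E[f(c+Z)\lambda(Z_S)],$$
where $\lambda$ is a difference of two Gaussian likelihood ratios. It has mean zero and $L^2$ norm at most $C|a-b|$. The Gaussian Poincaré inequality in $Z_S$ gives
$$|\bar f(a)-\bar f(b)|\le C|a-b|\,\big(\mathbb E|\nabla_Sf(c+Z)|^2\big)^{1/2}.\tag{6}$$

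For a site $j$, let $N_j$ consist of $j$ and the sites of all seeds used by entries of $G$ that depend on $x_j$. Let $S_j$ be the set of entries that depend on $x_j$ or on a seed in $N_j$. The sets $S_j$ have bounded size and bounded overlap.

Decompose $\operatorname{Var}f(U)$ into the contributions of $Z$, $\xi$ and $X$. The first is at most $\mathbb E|\nabla f(U)|^2$. By the Efron–Stein inequality and (6) with $c=a$, the second is at most $C\sum_j\mathbb E|\nabla_{S_j}f(U)|^2$.

The third is $\operatorname{Var}\Psi(X)$, where $\Psi(x)=\mathbb E\bar f(G(x,\xi))$. Let $x'$ differ from $x$ only at $j$, and let $\xi'$ resample the seeds in $N_j$. Use (6) with
$$a=G(x,\xi),\qquad b=G(x',\xi),\qquad c=G(x,\xi').$$
The variable $|a-b|$ depends only on $\xi_{N_j}$, so it is independent of $c$. Its mean is at most $C|x-x'|$ by Assumption 1. Thus $\Psi$ is Lipschitz and, almost everywhere,
$$|\partial_j\Psi(x)|^2\le C\,\mathbb E|\nabla_{S_j}f(G(x,\xi)+Z)|^2 .$$
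The right side is continuous in $x$. We may therefore extend $\Psi$ by projection onto $\mathcal A^{\mathbb T_n}$, mollify, and apply the Poincaré inequality of $X$. Summing over $j$ proves the lemma. ∎

We now prove (2) by induction on $k$. Write $\Delta(\phi_1,\dots,\phi_k)$ for the difference of tensors in (2), and assume the claim at all smaller orders. First take $\phi_a\in\mathcal V_0$, with corresponding output features $g_a$.

**Separated indices.** Form $U,U'$ from $X,X'$ as in Lemma 12. Since the features are bounded, local and Lipschitz, the laws of $U,U'$ are at $W_2$-distance $o(\sqrt d)$. Proposition 5 gives $\|\kappa_k(U)-\kappa_k(U')\|\to0$.

There is a fixed $r$ with the following property for large $n$. If $i_1,\dots,i_k$ are pairwise more than $r$ apart, then the variables $U_{a,i_a}$ are conditionally independent given $X$, with conditional means $\phi_a(\tau_{i_a}X)$. The two families have the same mixed moment over every subset of indices, and hence the same joint cumulant. So the restriction of $\Delta$ to these tuples has norm $o(1)$.

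**Nearby indices.** The other tuples lie in boundedly many slices, on each of which two indices differ by a fixed vector. Consider the slice $i_2=i_1+j$, and put $V_a=\phi_a(\tau_{i_a}X)$. The product formula for cumulants [LS] reads
$$\kappa(V_1,\dots,V_k)=\kappa(V_1V_2,V_3,\dots,V_k)-\sum_{I\sqcup I'=\{3,\dots,k\}}\kappa(V_1,V_I)\,\kappa(V_2,V_{I'}).$$
The first term has order $k-1$ and uses the feature $\phi_1\cdot(\phi_2\circ\tau_j)\in\mathcal V$. The induction hypothesis applies to it.

In each product, fix $i_1$ and regard the factors as tensors $\alpha_{i_1},\beta_{i_1}$ in their remaining indices. Their Frobenius norms are at most $C$, by Lemma 10(a) and boundedness of the features. The same holds for the tensors $\alpha'_{i_1},\beta'_{i_1}$ built from $X'$. Hence
$$\frac1d\sum_i|\alpha_i\otimes\beta_i-\alpha_i'\otimes\beta_i'|^2\le\frac Cd\sum_i\big(|\alpha_i-\alpha'_i|^2+|\beta_i-\beta_i'|^2\big),$$
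which tends to zero by induction. This proves (2) for features in $\mathcal V_0$.

**General features.** For fixed $\phi\in\mathcal V$, the map $x\mapsto\phi[x]$ is Lipschitz uniformly in $n$. Also, $\|\phi[X]\|\le C(1+\|X\|)\|\phi\|_\omega$. Lemma 10(a) therefore gives
$$\|\Delta(\phi_1,\dots,\phi_k)\|\le C(\phi_2,\dots,\phi_k)\,\|\phi_1\|_\omega,$$
and similarly in each other argument. By Lemma 11, (2) extends from $\mathcal V_0^k$ to $\mathcal V\times\mathcal V_0^{k-1}$, then to $\mathcal V^2\times\mathcal V_0^{k-2}$, and finally to $\mathcal V^k$. ∎

### A.4 Proof of Proposition 7

Fix $T\ge2$. Constants may depend on $T$ and $L$. Primes denote objects built from $\rho$.

Let $Y_t=tX+W_t$, where $X\sim\pi$ and $W$ is an independent Brownian motion. Write $p_t$ for the density of $Y_t$, $\mathcal G_t$ for the filtration of $Y$, and $m_t(y)=\mathbb E[X\mid Y_t=y]$. We use the standard facts of stochastic localization; see [KP, Section 4]. The process $Y$ is Markov, $m_t(Y_t)$ is a martingale, and for a $\mathcal G$-Brownian motion $B$,
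$$dY_t=m_t(Y_t)\,dt+dB_t,\qquad d\,m_t(Y_t)=\nabla m_t(Y_t)\,dB_t,\qquad \nabla\log p_t(y)=m_t(y)-y/t .$$
Fields written without an argument are evaluated along $Y$.

**Step 1: smooth Lipschitz denoisers.** We construct a smooth bounded field $v$, with bounded derivatives, such that
$$\operatorname{Lip}(v_t)\le\ell,\qquad \sup_{0<t\le T}\|v_t-m_t\|\to0,\qquad \int_0^T\|\nabla v_t-\nabla m_t\|^2dt\to0,\tag{7}$$
where $\ell=\ell(L,T)\ge1$.

Let $\hat b$ be the admissible field of $\pi$. Set $s=\sqrt t/(1+\sqrt t)$ and
$$f_t(y)=sy/t+(1-s)\hat b_s(sy/t).$$
The pair $(X,sY_t/t)$ has the law of $(X,sX+(1-s)Z)$. The same formula with the exact velocity therefore gives $m_t$. It follows that
$$\operatorname{Lip}(f_t)\le\frac{1+L}{\sqrt t},\qquad \int_0^{T+1}\|f_t-m_t\|^2dt\le C\delta^2 .$$
Project the values of $f$ onto a large ball, extend by zero to negative times, and mollify in time and space. The new field, still called $f$, is smooth and bounded with bounded derivatives. Its integrated error tends to zero, $\int_0^{T+1}\operatorname{Lip}(f_t)\,dt\le C$, and $\operatorname{Lip}(f_t)\le C$ for $t\ge T$.

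Choose $T_1\in[T,T+1]$, depending on the sequence index, with $\|f_{T_1}-m_{T_1}\|\to0$. Let $v$ solve
$$(\partial_t+\tfrac12\Delta+f\cdot\nabla)v=0,\qquad v_{T_1}=f_{T_1}.$$
Synchronous coupling of the diffusion with drift $f$ bounds $\operatorname{Lip}(v_t)$ by a constant $\ell$. Itô's formula gives
$$(m_t-v_t)+\int_t^{T_1}(\nabla m-\nabla v)\,dB=(m_{T_1}-f_{T_1})+\int_t^{T_1}\nabla v\,(m-f)\,ds .$$
The two terms on the left are orthogonal. The right side has norm $o(1)$, uniformly in $t$. This proves (7). Construct $v'$ in the same way.

**Step 2: a coupling.** Starting from zero, solve
$$d\hat Y_t=v_t(\hat Y_t)\,dt+dB_t,\qquad d\hat Y'_t=v'_t(\hat Y'_t)\,dt+dB_t$$
with the same $B$. By (7) and Grönwall's lemma, $\sup_{t\le T}\|\hat Y_t-Y_t\|\to0$. Consequently,
$$\sup_{0<s\le t\le T}\big\|v_s(\hat Y_s)-\mathbb E[v_t(\hat Y_t)\mid\mathcal G_s]\big\|\to0 .\tag{8}$$
By the Markov property, this quantity does not depend on which Brownian motion drives the equation. So (8) also holds for $v',\hat Y'$. Likewise, the finite-dimensional laws of $\hat Y'$ are within $\mathsf W$-distance $o(1)$ of those of $Y'$.

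Define
$$N_t=v_t(\hat Y_t)-v'_t(\hat Y'_t),\quad w_t=v_t-v_t',\quad a(t)=\limsup\|N_t\|,\quad z(t)=\int_0^ta(s)\,ds .$$
The function $a$ is bounded, and it is nondecreasing by (8). Reverse Fatou gives $\limsup\|\hat Y_t-\hat Y'_t\|\le z(t)$. Together with (8), this gives
$$\big\|N_s-\mathbb E[w_t(Y_t)\mid Y_s]\big\|\le\ell z(t)+o(1)\qquad(0<s\le t).\tag{9}$$
We will show that $a=0$ on $(0,T)$.

**Step 3: vanishing to infinite order.** Fix $t\le1$, and put $V=\hat Y_t/\sqrt t$ and $V'=\hat Y'_t/\sqrt t$. Shifting $B$ by $\int\dot h$ changes $\hat Y_t$ and $\hat Y'_t$ by at most $e^{\ell t}\sqrt t\,|\dot h|_{L^2}$. The Gaussian Poincaré inequality on path space therefore shows that
$$\big(V,\ V',\ v'_t(\hat Y'_t)/\sqrt t\big)\tag{10}$$
has Poincaré constant bounded independently of $t\le1$.

For the same reason, $(\hat Y_t,\hat Y_{2t})$ has bounded Poincaré constant. So does $(t\bar X+W_t,\,2t\bar X+W_{2t})$, and the two laws are within $o(1)$ in $\mathsf W$. Apply Proposition 5 to these laws and to their primed versions. With the hypothesis on $\bar X,\bar X'$, we find that each cumulant tensor of $(\hat Y_t,\hat Y_{2t})$ differs from that of $(\hat Y'_t,\hat Y'_{2t})$ by $o(1)$.

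By (8),
$$v_t(\hat Y_t)=t^{-1}\,\mathbb E[\hat Y_{2t}-\hat Y_t\mid\mathcal G_t]+o(1),$$
and likewise with primes. Lemma 10(a) now gives, for any fixed number $j\ge0$ of copies of $V$ and $V'$,
$$\big\|\kappa(v_t(\hat Y_t),V,\dots,V)-\kappa(v'_t(\hat Y'_t),V',\dots,V')\big\|\to0 .$$
In the second tensor, replace the copies of $V'$ by $V$ one at a time. By Lemma 10(a), with $R=V-V'$ and the vector (10), each replacement costs at most
$$C_j\sqrt t\,\|V-V'\|\le C_jz(t)+o(1).$$
Replacing $v'_t(\hat Y'_t)$ by $v'_t(\hat Y_t)$ has a cost of the same form. With the Appell tensors of $V$, we conclude that
$$\big\|\mathbb E[w_t(\hat Y_t)\otimes\mathsf A_j(V)]\big\|\le C_jz(t)+o(1).\tag{11}$$

Let $s=\alpha t$, where $0<\alpha\le1/2$. Given $Y_t$, the vector $Y_s$ is Gaussian with mean $\alpha Y_t$ and covariance $\alpha(1-\alpha)tI$. Define
$$\Psi(u)=\mathbb E\,w_s\big(\alpha\sqrt t\,u+\sqrt{\alpha(1-\alpha)t}\,Z\big).$$
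All fields here are Lipschitz, so $Y_t$ can be replaced by $\hat Y_t$ at cost $o(1)$. This and (3) give
$$\langle w_s,w_t\rangle=\langle\Psi(V),w_t(\hat Y_t)\rangle+o(1),\qquad \|\nabla^j\Psi(V)\|\le C_j\alpha^{j/2}\|w_s\|+o(1).$$
Split $\Psi$ into $\Psi^{<k}$ and a remainder. Use (11) for the first part and Lemma 10(b) for the second. We get
$$\langle w_s,w_t\rangle\le C_k\|w_s\|\big(z(t)+\alpha^{k/2}\|w_t\|\big)+o(1).$$
On the other hand, (9) at the time pairs $(s,s)$ and $(s,t)$ gives
$$\langle w_s,w_t\rangle\ge\|w_s\|^2-2\ell z(t)\|w_s\|-o(1).$$
Combine these bounds, use (9) to return from $w$ to $N$, and note that $z(t)\le ta(t)$. The result is
$$a(\alpha t)\le C_k\big(t+\alpha^{k/2}\big)a(t),$$
with $C_k$ independent of $\alpha$ and $t$.

Given an integer $M\ge1$, take $k=2M+2$ and $\alpha\le\min\{1/2,1/(2C_k)\}$. Then $a(\alpha t)\le\alpha^Ma(t)$ for all $t\le\alpha^{M+1}$. Iterating and using monotonicity,
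$$a(t)=O(t^M)\quad\text{as }t\downarrow0,\text{ for every }M.\tag{12}$$

**Step 4: a three-point inequality.** Fix $0<t_-<t_*<t_+\le T$, and put
$$\beta=e^{\ell(t_+-t_-)}\,\frac{\log(t_*/t_-)}{\log(t_+/t_*)},\qquad \varepsilon=\ell z(t_+).$$
We claim that
$$a(t_*)-\varepsilon\le\big(a(t_-)+\varepsilon\big)^{\frac1{1+\beta}}\big(a(t_+)+\varepsilon\big)^{\frac\beta{1+\beta}}.\tag{13}$$

Let $u$ solve $(\partial_t+\frac12\Delta+v\cdot\nabla)u=0$ with $u_{t_+}=w_{t_+}$. It is smooth and bounded with bounded derivatives, and $\operatorname{Lip}(u_t)\le C$. Its residual for the true generator is
$$r:=(\partial_t+\tfrac12\Delta+m\cdot\nabla)u=\nabla u\,(m-v).$$
By (7), $\sup_t\|r_t\|\to0$. Itô's formula and (9) then give
$$\|u_t-N_t\|\le\varepsilon+o(1)\qquad(t_-\le t\le t_+).\tag{14}$$

Fix $\zeta>0$, and define
$$G=\|u_t\|^2+\zeta,\qquad E=\|\nabla u_t\|^2,\qquad Q=\tfrac1d\mathbb E\operatorname{tr}(\nabla u\,\nabla m\,\nabla u^{\top}),\qquad \mathsf S=-\Delta-\nabla\log p_t\cdot\nabla .$$
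Integration by parts gives $E=\langle u,\mathsf Su\rangle$ and Bochner's identity
$$\|\mathsf Su\|^2=\|\nabla^2u\|^2+E/t-Q .$$
Itô's formula, applied to $u$ and $\nabla u$, gives
$$\dot G=E+2\langle u,r\rangle,$$
$$\dot E=\|\nabla^2u\|^2-2Q+2\langle\mathsf Su,r\rangle=\|\mathsf Su+r\|^2-\|r\|^2-E/t-Q .$$
Spatial cutoffs justify these identities. Indeed, $m_t$ is square-integrable, while $\nabla\log p_t=-\mathbb E[W_t\mid Y_t]/t$ and $\nabla m_t=\operatorname{Cov}(W_t\mid Y_t)/t^2$ have moments of all orders.

By Cauchy–Schwarz,
$$E\dot G\le\big(E+\langle u,r\rangle\big)^2=\langle u,\mathsf Su+r\rangle^2\le G\,\|\mathsf Su+r\|^2 .$$
The frequency $\mathcal N=tE/G$ therefore satisfies $\dot{\mathcal N}\ge-t(Q+\|r\|^2)/G$. Since $\nabla u$ has bounded operator norm,
$$Q\le\ell E+C\|\nabla m-\nabla v\| .$$
By (7), we thus have $\dot{\mathcal N}\ge-\ell\mathcal N$ up to an error whose integral is $o(1)$. Hence
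$$\sup_{[t_-,t_*]}\mathcal N\le e^{\ell(t_+-t_-)}\inf_{[t_*,t_+]}\mathcal N+o(1).$$
Also $d\log G/d\log t=\mathcal N+o(1)$, uniformly. Integrating gives
$$\log\frac{G(t_*)}{G(t_-)}\le\beta\log\frac{G(t_+)}{G(t_*)}+o(1).$$
Solve for $G(t_*)$, insert (14), take upper limits, and let $\zeta\downarrow0$. This proves (13).

**Step 5: unique continuation.** Let $\theta$ solve $\dot\theta=-\theta e^{100\ell\theta}$ on $[0,\infty)$ with $\theta(0)=T$. It is decreasing and convex, $\log|\dot\theta|$ is Lipschitz, and $\theta(\sigma)\le Te^{-\sigma}$.

Put $t_j=\theta(jh)$ and $\gamma_j=t_j-t_{j+1}$. The gaps $\gamma_j$ decrease in $j$ and tend to zero uniformly as $h\downarrow0$. For small $h$ we have $\gamma_{j-1}\le2\gamma_j$ for all $j\ge1$.

By (12), $2^ja(t_j)\to0$ as $j\to\infty$, so this sequence attains its maximum. Suppose that a positive maximum is attained at some $j\ge1$. Then
$$a(t_{j+1})\le\tfrac12a(t_j),\qquad a(t_{j-1})\le2a(t_j),\qquad z(t_{j-1})\le\sum_{i\ge j-1}\gamma_ia(t_i)\le8\gamma_ja(t_j).$$
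Convexity gives $\theta(\sigma)-\theta(\sigma+h)\ge\gamma_j$ for $\sigma\le jh$. Therefore
$$\log\frac{t_j}{t_{j+1}}=\int_{(j-1)h}^{jh}e^{100\ell\theta(\sigma+h)}d\sigma\le e^{-100\ell\gamma_j}\log\frac{t_{j-1}}{t_j}.$$
So for the triple $t_{j+1}<t_j<t_{j-1}$ we have $\beta\le e^{-97\ell\gamma_j}$. Writing $x=\ell\gamma_j$ and dividing (13) by $a(t_j)$, we get
$$1-8x\le(1+16x)\,2^{-\frac{1-\beta}{1+\beta}}\le(1+16x)\,2^{-\tanh(97x/2)} .$$
The right side equals $1-(\frac{97}2\log2-16)x+O(x^2)$, and $\frac{97}2\log2-16>17$. This is impossible for small $h$.

Thus $a(t_j)\le2^{-j}a(T)$ for all $j$. Letting $h\downarrow0$ and using monotonicity gives $a=0$ on $(0,T)$.

It follows that $z(T)=0$, so $\|\hat Y_T-\hat Y'_T\|\to0$. Since $\|Y_T/T-X\|=T^{-1/2}$, and likewise for $\rho$,
$$\limsup\mathsf W(\pi,\rho)\le2/\sqrt T .$$
As $T$ was arbitrary, the proposition follows. ∎

### A.5 Proof of Proposition 9

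By [LPS], there are $18$-regular graphs with arbitrarily large number $N$ of vertices, girth at least $\frac23\log_{17}N$, and all adjacency eigenvalues at least $-2\sqrt{17}$. Index the $d=9N$ coordinates by the edges.

Let $U_a$ be independent and uniform on $[-1,1]$, and put $X_{ab}=\alpha U_aU_b$ with $\alpha=10^{-5}$. Let $\pi,\rho$ be the laws of $X,-X$. The map $U\mapsto X$ is $6\alpha$-Lipschitz on the cube, and $U$ is a $1$-Lipschitz image of a standard Gaussian.

Any coupling of $\pi$ and $\rho$ lifts to a coupling of two uniform vectors $U,U'$. Put $V_a=U_aU_a'$, so that $\mathbb EV_a^2\le\mathbb EU_a^4=1/5$. With $A$ the adjacency matrix,
$$\mathbb E\sum_{ab}(U_aU_b+U'_aU'_b)^2=2N+\mathbb E\,V^\top AV\ge\Big(2-\frac{2\sqrt{17}}5\Big)N .$$
This gives $\mathsf W(\pi,\rho)\ge\alpha/6\geq10^{-6}$.

For $|x|\le\alpha$, the density of $\mathcal N(x,1)$ is at least $\varphi(|y|+\alpha)$, where $\varphi$ is the standard Gaussian density. This common part has mass at least $1-\alpha$. We can therefore simulate the channel by retaining each edge independently with probability at most $\alpha$, and drawing the other outputs without looking at the input.

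If the retained edges form a forest, flip the signs of $U$ on one side of a bipartition. This shows that $X$ and $-X$ have the same law on those edges. Total variation is thus at most the probability of retaining a cycle. Since $18\alpha<17^{-3}$, that probability is at most
$$N\sum_{k\ge\frac23\log_{17}N}(18\alpha)^k\le\frac2N=\frac{18}d .\qquad∎$$
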